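\documentclass{amsproc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\set}[2]{\{#1\mid #2\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Symmetry Breaking in the Assignment Problem]{Symmetry Breaking in the Optimal Assignment Problem for a Periodic State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

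\begin{abstract}
A square matrix is strongly regular when some max-plus linear system with this matrix has exactly one solution. By a theorem of Butkovi\v{c} and Hevery, it then has a unique optimal assignment, which therefore shares all its symmetries. Akian, Gaubert and Kolokoltsov extended strong regularity to a countable state space. When the vectors are only required to be bounded, a strongly regular kernel still singles out assignments, but there may be several. We ask whether one of them is symmetric, when the kernel is invariant under a group acting freely with finitely many orbits. We answer this for every virtually polycyclic group, in terms of the eigenvalues of conjugation. An equivariant assignment exists for all such kernels if and only if every eigenvalue is a positive real number. A periodic one exists for all such kernels if and only if every eigenvalue has a positive power. In the first case we obtain a periodic form of the theorem of Butkovi\v{c} and Hevery. The proof rests on a half-space theorem for groups with positive eigenvalues.
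\end{abstract}

\maketitle

\section{Introduction}

The optimal assignment problem for a real $n\times n$ matrix $(b_{xy})$ asks for a permutation $F$ of largest weight $\sum_x b_{xF(x)}$. Butkovi\v{c} and Hevery~\cite{BH} proved that this permutation is unique exactly when the matrix is \emph{strongly regular}, that is, when the system
\[
\max_y\,(b_{xy}-f_y)=g_x
\]
has a unique solution $f$ for some real vector $g$. So the optimal assignment of a strongly regular matrix commutes with every permutation that preserves the matrix.

Akian, Gaubert and Kolokoltsov~\cite{AGK} carried this theory over to a countable state space $X$. They showed that strong regularity amounts to the existence of a bijection $F$ and of functions $f,g$ such that
\begin{equation}\label{exposed}
b_{xy}\le g_x+f_y\quad\text{for all }x,y,\quad\text{with equality if and only if }y=F(x).
\end{equation}
We then say that $F$ is \emph{exposed}. When $f$ and $g$ are summable, or converge at infinity in a suitable sense, they proved that $F$ is the unique solution of an assignment problem. For bounded $f$ and $g$ uniqueness fails. Yet among the classes of~\cite{AGK}, only that of bounded functions contains the nonconstant periodic functions on $\Z^d$.

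This suggests a question. Suppose that a group $\Gamma$ acts freely on $X$ with finitely many orbits and preserves a strongly regular kernel. \emph{Must some exposed bijection commute with $\Gamma$, or at least with a subgroup of finite index?} Averaging does not answer it, since the strict inequalities in~\eqref{exposed} need not be uniform and may be lost in the limit.

In this paper we give the answer for all virtually polycyclic groups, and then for all finitely generated groups of integer matrices. It is governed by the arguments of the eigenvalues with which $\Gamma$ acts on its abelian sections. If all eigenvalues are positive, the full symmetry can always be kept. This covers nilpotent groups, and also some groups of exponential growth. If the arguments are rational multiples of $2\pi$, not all zero, the symmetry may have to be broken, but a subgroup of finite index survives. Otherwise there is a strongly regular invariant kernel all of whose exposed bijections are aperiodic.

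Our approach turns the covering condition of~\cite{AGK} into a game in which one player tries never to revisit a state. The link between tropical linear independence and games is due to Akian, Gaubert and Guterman~\cite{AGG}. For $\Gamma=\Z^d$, our game is essentially the bounding game of Jurdzi\'nski, Lazi\'c and Schmitz~\cite{JLS}. There the escaping player is known to have positional winning strategies, by Colcombet, Jurdzi\'nski, Lazi\'c and Schmitz~\cite[Theorems~3.8 and~4.2]{CJLS}; see also~\cite{BJK}. This is the closest earlier result, and for $\Z^d$ our contribution is the reduction to it. The main work here is to pass to noncommutative groups and to find exactly where the result stops.

Section~\ref{prelim} fixes the assumptions, and Section~\ref{main} states the results. Section~\ref{half} proves a half-space theorem for groups. Theorems~\ref{th1} and~\ref{th2} are proved in Sections~\ref{games} and~\ref{signs}.

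We close with some further references. For $\Z^d$, the half-space theorem is the familiar argument with large Euclidean balls behind the nonexpansive half-spaces of Boyle and Lind~\cite{BL}. A version of their theorem for general groups, with horoballs, is given in~\cite{DMP}, and the Heisenberg group is studied in~\cite{Pr}. Our half-spaces come from affine actions on the line, as do those in Lawson's description of maximal subsemigroups of solvable Lie groups~\cite{Law}. A positivity condition close to ours appears in work of Linnell and Morris on orderings~\cite[Remark~5.3]{LM}. Energy games over a group with a fixed bi-invariant order are treated in~\cite{Koz}.

\section{Assumptions and preliminary results}\label{prelim}

Let $X$ be a countable metric space whose bounded subsets are finite. A \emph{kernel} is a map $b:X\times X\to\R\cup\{-\infty\}$. It defines the Moreau conjugacies
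\[
(Bf)_x=\sup_y\,(b_{xy}-f_y),\qquad (B^Tg)_y=\sup_x\,(b_{xy}-g_x).
\]
All kernels are assumed to satisfy the two conditions of~\cite{AGK}:
\begin{itemize}
\item[(ZC)] every row and every column has a finite entry;
\item[(TC)] for each $\beta\in\R$, the distance between $x$ and $y$ is bounded on the set of pairs with $b_{xy}\ge\beta$.
\end{itemize}
The suprema above are then finite and attained when $f$ and $g$ are bounded.

\begin{definition}
The kernel $b$ is \emph{strongly regular} if there are bounded functions $f,g$ such that $f$ is the only bounded solution of $Bh=g$, and $g$ is the only bounded solution of $B^Th=f$. (This is $\ell_\infty$-strong regularity in~\cite{AGK}.)

A bijection $F:X\to X$ is \emph{exposed} if \eqref{exposed} holds for some bounded $f,g$. It is \emph{isolated} if
$\sum_{x\in K}b_{xG(x)}<\sum_{x\in K}b_{xF(x)}$
for every bijection $G$ such that $K=\set{x}{G(x)\ne F(x)}$ is finite and nonempty.
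\end{definition}

\begin{proposition}[\cite{AGK}]\label{agk}
{\rm(a)} A kernel is strongly regular if and only if it has an exposed bijection.

{\rm(b)} Let $g$ be bounded and let $f$ be the only bounded solution of $Bh=g$. Then for each $y$ there is $x$ such that $y$ is the only maximiser of $z\mapsto b_{xz}-f_z$.
\end{proposition}

\begin{proof}
Part (a) restates~\cite[Theorem~3.1]{AGK}, since an exposed bijection moves points by a bounded distance, by (TC). If (b) failed at $y$, raising $f_y$ by $1$ would give a second solution.
\end{proof}

Throughout, $\Gamma$ is a finitely generated group.

\begin{definition}
We call $b$ a \emph{$\Gamma$-kernel} if $\Gamma$ acts on $X$ freely, by isometries and with finitely many orbits, and $b_{\gamma x,\gamma y}=b_{xy}$ for all $\gamma,x,y$. A bijection of $X$ is \emph{equivariant} if it commutes with $\Gamma$, and \emph{periodic} if it commutes with a subgroup of finite index.

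Let $D$ be a set of orbit representatives. An equivariant bijection $F$ is \emph{optimal} if $W(F)=\sum_{x\in D}b_{xF(x)}$ is finite and is maximal among equivariant bijections.
\end{definition}

The largest value of $W$ is the value of the assignment problem for the finite matrix
\begin{equation}\label{quot}
\bar b_{xy}=\max_{\gamma\in\Gamma}b_{x,\gamma y},\qquad x,y\in D.
\end{equation}
By (TC), there are only finitely many optimal equivariant bijections.

A \emph{dual pair} for a $\Gamma$-kernel is a pair of $\Gamma$-invariant real functions $f,g$ such that $\Delta_{xy}:=g_x+f_y-b_{xy}\ge0$ for all $x,y$. We call $(x,y)$ \emph{tight} if $\Delta_{xy}=0$. By (TC), the pairs with $\Delta_{xy}\le1$ form finitely many orbits. So each row and each column contains finitely many tight pairs, and there is $\varepsilon>0$ such that
\begin{equation}\label{gap}
\Delta_{xy}<\varepsilon\ \Longrightarrow\ \Delta_{xy}=0.
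\end{equation}
A bijection $F$ is \emph{tight} if all the pairs $(x,F(x))$ are. Its \emph{saturation graph} has an arc $F(x)\to y$ for every tight pair $(x,y)$ with $y\ne F(x)$.

\begin{lemma}\label{sat}
For a tight bijection $F$, the following are equivalent: $F$ is exposed; $F$ is isolated; the saturation graph of $F$ has no circuit.
\end{lemma}

\begin{proof}
Summing~\eqref{exposed} shows that an exposed bijection is isolated. An elementary circuit $y_0\to\dots\to y_n=y_0$ lets us reassign each $F^{-1}(y_i)$ to $y_{i+1}$ without changing the weight. So an isolated bijection has no circuit.

Suppose there is no circuit. Enumerate $X$ as $x_1,x_2,\dots$, and let $\eta_y$ be the sum of $\varepsilon2^{-n}$ over those $n$ for which a path, possibly of length $0$, leads from $x_n$ to $y$. Then $0<\eta\le\varepsilon$, and $\eta$ increases strictly along arcs. By~\eqref{gap}, $\Delta_{xy}+\eta_y-\eta_{F(x)}>0$ whenever $y\neq F(x)$. Hence $f+\eta$ and $g-\eta\circ F$ satisfy~\eqref{exposed}.
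\end{proof}

We turn to the groups. A group $\Gamma$ is \emph{virtually polycyclic} if it has a series of normal subgroups
\begin{equation}\label{series}
1=\Gamma_0\le\Gamma_1\le\dots\le\Gamma_r=\Gamma
\end{equation}
in which each factor is finite or is free abelian of finite rank. We use the following classical facts, see~\cite{Seg}. Subgroups and quotients of $\Gamma$ are virtually polycyclic. Some subgroup of finite index has a nilpotent derived group. Every finite dimensional complex representation of $\Gamma$ is triangularisable on a subgroup of finite index. Moreover $\Gamma$ is amenable, so any action of $\Gamma$ by continuous affine maps on a nonempty compact convex subset of a locally convex space has a fixed point~\cite{Day}.

\begin{definition}\label{eig}
Let $\Gamma$ be virtually polycyclic. A number $\lambda\in\C$ is an \emph{eigenvalue} of $t\in\Gamma$, and of $\Gamma$, if there are a subgroup $A$ normalised by $t$ and a nonzero homomorphism $\ell:A\to(\C,+)$ with
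\[
\ell(tat^{-1})=\lambda\,\ell(a)\qquad(a\in A).
\]
We call $\Gamma$ \emph{positive} if all its eigenvalues lie in $(0,\infty)$.
\end{definition}

The eigenvalues of $t$ are exactly those of the integer matrices by which $t$ acts on the free abelian factors of~\eqref{series}. For the nontrivial inclusion, consider the first $i$ such that $\ell$ is nonzero on $A\cap\Gamma_i$. Positivity passes to subgroups and quotients. It will be used through the next lemma, in which cones need not be convex.

\begin{lemma}\label{lin}
{\rm(a)} Let $L$ be a real matrix all of whose eigenvalues are positive. If $(L^kv)_{k\in\Z}$ is bounded, then $Lv=v$.

{\rm(b)} Let a virtually polycyclic group act on $\R^d$ by such matrices. Then every closed invariant cone containing a nonzero vector contains an invariant ray.
\end{lemma}

\begin{proof}
The Jordan form gives a finite expansion $L^kv=\sum_{\lambda,j}\lambda^kk^jv_{\lambda j}$ with all $\lambda>0$. If this is bounded on $\Z$, only the term with $\lambda=1$ and $j=0$ occurs. This proves (a). For $v\ne0$, the leading term also shows that the ray of $L^kv$ converges as $k\to+\infty$. The limit is fixed by $L$.

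For (b), take a series $1=H_0\triangleleft H_1\triangleleft\cdots$ with cyclic or finite factors. The set $Z_i$ of rays of the cone fixed by $H_i$ is compact and $H_{i+1}$-invariant. Suppose $\rho\in Z_i$. If $H_{i+1}/H_i$ is generated by $t$, then $\lim t^k\rho\in Z_{i+1}$. If $H_{i+1}/H_i$ is finite, then for each $t\in H_{i+1}$ the sequence $t^k\rho$ is periodic and convergent, so $\rho\in Z_{i+1}$. By induction no $Z_i$ is empty.
\end{proof}

\section{Main results}\label{main}

Our first result reduces to the theorem of Butkovi\v{c} and Hevery when $\Gamma$ is trivial.

\begin{theorem}\label{th1}
Let $\Gamma$ be a positive virtually polycyclic group and let $b$ be a $\Gamma$-kernel. The following are equivalent.
\begin{itemize}
\item[(i)] The kernel $b$ is strongly regular.
\item[(ii)] For some bounded $g$, the equation $Bf=g$ has a unique bounded solution.
\item[(iii)] One of the finitely many optimal equivariant bijections is isolated.
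\item[(iv)] Some equivariant bijection is exposed.
\end{itemize}
\end{theorem}

\begin{ex}
On $X=\Gamma=\Z$, let $b_{xx}=b_{x,x+1}=0$, the other entries being $-\infty$. A bounded strictly increasing $f$ exposes the identity, and a strictly decreasing one exposes the shift. A constant $f$ exposes nothing. So one cannot ask for uniqueness in (iii), nor for invariant $f,g$ in (iv).
\end{ex}

\begin{remark}
The implication (ii)$\Rightarrow$(i) says that the condition on $B^T$ in the definition of strong regularity is redundant here. It is not redundant without symmetry. On $\N$, the conjugacy $(Bf)_x=-f_{\max(x-1,0)}$ is injective, although no bijection uses only finite entries.
\end{remark}

The second result shows that positivity is the exact hypothesis, and determines how far the symmetry can be broken without it.

\begin{theorem}\label{th2}
Let $\Gamma$ be virtually polycyclic.

{\rm(a)} Every strongly regular $\Gamma$-kernel has an equivariant exposed bijection if and only if $\Gamma$ is positive.

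{\rm(b)} Every strongly regular $\Gamma$-kernel has a periodic exposed bijection if and only if each eigenvalue $\lambda$ of $\Gamma$ has a positive power, that is, $\lambda^n\in(0,\infty)$ for some $n\ge1$.

When either condition fails, there is a counterexample on $\Gamma\times\{0,1,2\}$ with entries in $\{0,-\infty\}$.
\end{theorem}

\begin{ex}
All three behaviours occur.

Finitely generated nilpotent groups have no eigenvalue other than $1$, so they are positive. The group $\Z^2\rtimes_L\Z$ with $L=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ is also positive.

For a crystallographic group with nontrivial point group, some kernel forces the symmetry to break. By Theorem~\ref{th1}, all the translations can nevertheless be kept.

Let $L$ be the companion matrix of $z^3-z-1$, and let $\lambda$ be a nonreal root. If $\lambda^n$ were real for some $n\geq1$, it would generate a proper subfield of the cubic field $\mathbb Q(\lambda)$. It would then be a rational unit, whereas $|\lambda|<1$. So $\Z^3\rtimes_L\Z$ has a strongly regular kernel with no periodic exposed bijection.
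\end{ex}

\begin{corollary}\label{cor}
Let $\Gamma$ be a finitely generated subgroup of $\mathrm{GL}_n(\Z)$. Every strongly regular $\Gamma$-kernel has an equivariant (resp.\ periodic) exposed bijection if and only if $\Gamma$ (resp.\ some subgroup of finite index) is virtually polycyclic and positive.
\end{corollary}

\section{Subdifferentials and half-spaces in positive groups}\label{half}

Let $\chi:\Gamma\to(0,\infty)$ be a multiplicative homomorphism. For $m:\Gamma\to\R$ and $\gamma\in\Gamma$, put
\[
m^\gamma(s)=\frac{m(\gamma s)-m(\gamma)}{\chi(\gamma)}\qquad(s\in\Gamma).
\]
Then $(m^\gamma)^{\gamma'}=m^{\gamma\gamma'}$. We call $m$ \emph{$\chi$-Lipschitz} if there are constants $C_s$ with $|m^\gamma(s)|\le C_s$ for all $\gamma$ and $s$. In that case the pointwise closure $\cT(m)$ of $\set{m^\gamma}{\gamma\in\Gamma}$ is compact and is stable under each map $p\mapsto p^\gamma$. Its elements are $\chi$-Lipschitz with the same constants.

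A \emph{cocycle} is a function $c$ with $c^\gamma=c$ for all $\gamma$. Equivalently,
\begin{equation}\label{action}
\gamma\cdot r=\chi(\gamma)\,r+c(\gamma)
\end{equation}
defines an action of $\Gamma$ on $\R$. Cocycles play the part of linear forms. The next result says that a Lipschitz function has a subgradient, possibly at infinity.

\begin{proposition}\label{sub}
Let $\Gamma$ be positive and let $m$ be $\chi$-Lipschitz. Then there are $p\in\cT(m)$ and a cocycle $c$ with $p\ge c$ on $\Gamma$.
\end{proposition}

\begin{proof}
We use induction on the length of~\eqref{series}. The trivial group needs no argument. Put $N=\Gamma_1$.

\emph{Case 1: $\chi(t)<1$ for some $t\in N$.} Then $N$ is infinite, hence abelian. Summing a geometric series shows that $m_\infty(\gamma)=\lim_{k\to\infty} m(\gamma t^k)$ exists and that $|m-m_\infty|\le C\chi$ for some constant $C$. For $n\in N$ we have $|m(t^kn)-m(t^k)|\le C_n\chi(t)^k$, so $m_\infty(n)=m_\infty(1)$. For any $\gamma$, the elements $n_k=\gamma t^k\gamma^{-1}$ lie in $N$ and satisfy $\chi(n_k)\to0$. Hence
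\[
m_\infty(\gamma)=\lim m(n_k\gamma)=\lim m(n_k)=m_\infty(1).
\]
So $q=(m-m_\infty(1))/\chi$ is bounded, and $m^\gamma(s)=\chi(s)q(\gamma s)-q(\gamma)$. Choose $\gamma_k$ with $q(\gamma_k)\to\inf q$. Any limit point of $m^{\gamma_k}$ dominates the cocycle $(\inf q)(\chi-1)$.

\emph{Case 2: $\chi=1$ on $N$.} We first find $p\in\cT(m)$ and $\theta\in\Hom(N,\R)$ with $p\ge\theta$ on $N$. If $N$ is finite, take $\theta=0$ and $p=m^n$, where $n$ minimises $m$ on $N$. If $N\cong\Z^d$, then $m$ is Lipschitz on $N$ in the usual sense. So $m(n)+|n|^2/k$ has a minimiser $n_k$, where $|\cdot|$ is the Euclidean norm, and
\[
m^{n_k}(n)\ge-\tfrac2k\langle n_k,n\rangle-\tfrac1k|n|^2\qquad(n\in N).
\]
Testing on the basis vectors and their opposites shows that $n_k/k$ is bounded. A subsequence gives $p$ and $\theta$.

Next define
\[
\mu(\gamma)=\inf_{n\in N}\bigl(p(n\gamma)-\theta(n)\bigr).
\]
This is finite because $p(n\gamma)\ge p(n)-C_\gamma$. It is $\chi$-Lipschitz, being an infimum of $\chi$-Lipschitz functions with common constants. Moreover
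\begin{equation}\label{mu}
\mu\le p,\qquad \mu(n\gamma)=\theta(n)+\mu(\gamma),\qquad \inf_{N\gamma}\,(p-\mu)=0.
\end{equation}
It follows that $\mu^{n\gamma}=\mu^\gamma$ and $\mu^\gamma(n)=\chi(\gamma)^{-1}\theta(\gamma n\gamma^{-1})$ for $n\in N$.

Fix $\gamma$. The operator $L:\theta'\mapsto\chi(\gamma)^{-1}\theta'(\gamma\,\cdot\,\gamma^{-1})$ on $\Hom(N,\R)$ has positive eigenvalues. The sequence $L^k\theta=\mu^{\gamma^k}|_N$, $k\in\Z$, is bounded. By Lemma~\ref{lin}(a), $\mu^\gamma=\theta$ on $N$.

By amenability, the closed convex hull of $\cT(\mu)$ contains a cocycle $c_1$. By the last paragraph $c_1=\theta$ on $N$, so $c_1(n\gamma)=\theta(n)+c_1(\gamma)$. Thus $\mu-c_1$ is a $\chi$-Lipschitz function on $\Gamma/N$. The induction hypothesis gives a cocycle $c_2$ and a sequence $\gamma_k$ with $\lim\mu^{\gamma_k}\ge c_1+c_2$. By~\eqref{mu}, we can move $\gamma_k$ within $N\gamma_k$ so that $(p-\mu)(\gamma_k)\le\chi(\gamma_k)/k$. Then $p^{\gamma_k}\ge\mu^{\gamma_k}-1/k$. Any limit point of $p^{\gamma_k}$ lies in $\cT(m)$ and dominates $c_1+c_2$.
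\end{proof}

We give the subsets of a countable set the topology of pointwise convergence of indicator functions. It is compact and metrisable.

\begin{theorem}\label{halfspace}
Let $\Gamma$ be positive, and let $\cR$ be a closed family of subsets of $\Gamma$, invariant under left translations. Suppose that each finite subset of $\Gamma$ is disjoint from some nonempty member of $\cR$. Then there is an action~\eqref{action} such that some element of $\Gamma$ acts as a nontrivial translation, and some nonempty member of $\cR$ is contained in the half-space $\set{\gamma}{c(\gamma)\ge0}$.
\end{theorem}

\begin{proof}
We again use induction on the length of~\eqref{series}. The hypothesis cannot hold for the trivial group. Put $N=\Gamma_1$, and let $\pi:\Gamma\to\Gamma/N$ be the projection.

Suppose first that each finite subset of $\Gamma/N$ is disjoint from $\pi(R)$ for some nonempty $R\in\cR$. Apply the induction hypothesis to the closure of $\set{\pi(R)}{R\in\cR}$. It gives an action of $\Gamma/N$ and sets $R_k\in\cR$ whose projections converge to a nonempty subset $\bar R$ of the half-space. Choose $\gamma_0$ with $\pi(\gamma_0)\in\bar R$. For large $k$ we may translate $R_k$ by an element of $N$ so that it contains $\gamma_0$. A limit point of the $R_k$ is then nonempty and projects into $\bar R$, as required.

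Otherwise there is a finite set $K\ni1$ such that every nonempty member of $\cR$ meets $NK$. Then $N$ is infinite, so $N\cong\Z^d$. The sets $RK^{-1}\supset R$ form a family satisfying the hypotheses, and it suffices to treat this family. By invariance, we may therefore assume that \emph{every nonempty member of $\cR$ meets every coset of $N$}.

For $s\in\Gamma$, the compact family $\set{R\in\cR}{1\in R}$ is covered by the open families $\set{R}{ns\in R}$, $n\in N$. So there is a finite set $N_s\subset N$ such that
\begin{equation}\label{lift}
\gamma\in R\in\cR\quad\Longrightarrow\quad\gamma n's\in R\ \text{ for some }n'\in N_s.
\end{equation}

Let $\Theta$ be the set of $\theta\in\Hom(N,\R)$ that have a \emph{witness}, meaning a set $R\in\cR$ with $1\in R$ and $\theta\ge0$ on $R\cap N$. By compactness, $\Theta$ is a closed cone.

This cone is not $\{0\}$. Indeed, take nonempty $R_k\in\cR$ tending to the empty set, and let $n_k\in R_k\cap N$ have least norm. Then $|n_k|\to\infty$, and each $n\in(n_k^{-1}R_k)\cap N$ satisfies
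\[
\bigl\langle n_k/|n_k|,\,n\bigr\rangle\ge-|n|^2/(2|n_k|).
\]
A subsequence yields a unit vector of $\Theta$ and its witness.

The cone is also invariant under conjugation. Let $R$ be a witness for $\theta$, and put $\theta'=\theta(\gamma\,\cdot\,\gamma^{-1})$. If $n\in N$ and $\gamma n\in R$, then~\eqref{lift} gives $n'\in N_{\gamma^{-1}}$ with $\gamma nn'\gamma^{-1}\in R\cap N$. Hence $\theta'(n)\ge-\theta'(n')$. So $\theta'$ is bounded below on the nonempty set $(\gamma^{-1}R)\cap N$. If $n_k$ is a minimising sequence, any limit point of $n_k^{-1}\gamma^{-1}R$ is a witness for $\theta'$.

Lemma~\ref{lin}(b) now gives a nonzero $\theta\in\Theta$ and a homomorphism $\chi:\Gamma\to(0,\infty)$ with $\theta(\gamma n\gamma^{-1})=\chi(\gamma)\theta(n)$. Since $N$ is abelian, $\chi=1$ on $N$. Fix a witness $R$ and put
\[
m(\gamma)=\inf\set{\theta(n)}{n\in N,\ n\gamma\in R}.
\]
This is finite by the previous paragraph, and
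\begin{equation}\label{m}
m(n\gamma)=m(\gamma)-\theta(n),\qquad \sup_{R\cap N\gamma}m=0.
\end{equation}
If $n\gamma\in R$, then~\eqref{lift} gives $n'\in N_s$ with $n(\gamma n'\gamma^{-1})\gamma s\in R$. Therefore
\[
m(\gamma s)\le m(\gamma)+\chi(\gamma)\max_{N_s}\theta.
\]
Using this for $s$ and for $s^{-1}$ shows that $m$ is $\chi$-Lipschitz.

By Proposition~\ref{sub}, there are a sequence $\gamma_k$ and a cocycle $c$ with $m^{\gamma_k}\to p\ge-c$. By~\eqref{m}, moving $\gamma_k$ within $N\gamma_k$ does not change $m^{\gamma_k}$. So we can arrange that $\gamma_k\in R$ and $m(\gamma_k)\ge-\chi(\gamma_k)/k$. Since $m\le0$ on $R$, we get $m^{\gamma_k}\le1/k$ on $\gamma_k^{-1}R$. A limit point of the sets $\gamma_k^{-1}R$ belongs to $\cR$ and contains $1$, and $c\ge-p\ge0$ on it.

Finally, on $N$ we have $c\ge-p=\theta$. Any $n\in N$ with $\theta(n)>0$ thus acts as a nontrivial translation.
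\end{proof}

Section~\ref{signs} will use the following known fact about nilpotent groups, which is a special case.

\begin{corollary}\label{nil}
Let $M$ be a finitely generated nilpotent group and let $Q\subset M\setminus\{1\}$ be a nonempty semigroup. Then some nonzero $\theta\in\Hom(M,\R)$ is nonnegative on $Q$.
\end{corollary}

\begin{proof}
The family $\cR=\set{R\subset M}{RQ\subset R}$ is closed and invariant. Writing $x<y$ for $y\in xQ$ defines a strict partial order. If $x$ is maximal in a finite set $K$, then $xQ\in\cR$ is disjoint from $K$. So Theorem~\ref{halfspace} applies.

If $\chi(\gamma)\ne1$, the iterated commutators of $\gamma$ with a nontrivial translation would never be trivial. Hence $\chi=1$, and $c$ is a nonzero homomorphism. For $\gamma$ in the set given by the theorem and $q\in Q$, we have $c(\gamma)+jc(q)\ge0$ for all $j\ge1$. So $c(q)\ge0$.
\end{proof}

\section{Escape strategies. Proof of Theorem~\ref{th1}}\label{games}

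An \emph{option system} on a countable set $V$ gives each $v\in V$ a finite family $\cO(v)$ of finite subsets of $V$, called the \emph{options} of $v$. A \emph{strategy} $\sigma$ selects an option $\sigma(v)$ for each $v$. Its graph has the arcs $v\to w$ for $w\in\sigma(v)$, and $\sigma$ is \emph{acyclic} if this graph has no circuit. One may think of a player who picks an option, after which the opponent picks the next state in it.

Call $R\subset V$ \emph{transient} if every finite nonempty $K\subset R$ has an element with an option contained in $R\setminus K$.

\begin{lemma}\label{trans}
{\rm(a)} The family of transient sets is closed and is stable under arbitrary unions.

{\rm(b)} If $V$ is transient, there is an acyclic strategy. Every set that is stable under the arcs of an acyclic strategy is transient.
\end{lemma}

\begin{proof}
(a) For fixed $K$, the condition on $R$ involves only finitely many points. This gives closedness. If $K\subset\bigcup R_i$, choose $i$ with $K\cap R_i\ne\emptyset$. Some element of $K\cap R_i$ has an option contained in $R_i\setminus K$.

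(b) Given a finite set $K$, choose an element with an option outside $K$, select that option, remove the element from $K$, and repeat. This produces a strategy with no circuit inside $K$. By compactness of $\prod_v\cO(v)$, one strategy works for all $K$. For the last assertion, observe that in an acyclic graph every finite nonempty set $K$ has an element with no successor in $K$.
\end{proof}

For $\Gamma=\Z^d$, the next statement is essentially the positionality theorem of~\cite{CJLS}. The function $u$ in its proof is an analogue of the minimal initial credit in energy games.

\begin{theorem}\label{strategy}
Let a positive group $\Gamma$ act freely on $V$ with finitely many orbits, preserving an option system. If $V$ is transient, there is an equivariant acyclic strategy.
\end{theorem}

\begin{proof}
Let $D$ be a set of orbit representatives. We argue for all positive groups at once, by induction on the \emph{size} $\sum_{v\in D}\sum_{O\in\cO(v)}\#O$. By transience every $v$ has an option, so the case of size $0$ is clear.

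Join each $v$ to all the elements of its options. Each connected component of the resulting undirected graph is transient. Its stabiliser is positive and acts on it with no larger size. Equivariant strategies on one component from each orbit extend to $V$. So we may assume that the graph is connected and that the size is nonzero.

Suppose first that the set $E$ of vertices with an empty option is nonempty. Keep only the empty option at these vertices, and delete the elements of $E$ from all other options. The new system is invariant, $V$ is still transient, and the size has decreased by connectedness. An equivariant acyclic strategy for it lifts to one for the original system, in which no arc leaves a vertex of $E$.

Now suppose that no option is empty, and fix an acyclic strategy. A finite nonempty set $K$ has an element $v$ from which no path of positive length ends in $K$. The ends of the paths of positive length from $v$ form a nonempty transient set disjoint from $K$. Together with Lemma~\ref{trans}(a), this shows that the sets
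\[
\set{\gamma\in\Gamma}{\gamma D\cap R\neq\emptyset},\qquad R\text{ transient},
\]
satisfy the hypotheses of Theorem~\ref{halfspace}. Take the action on $\R$ that it provides, and define $p(\gamma v)=\gamma\cdot0$ for $v\in D$. Then $p:V\to\R$ is equivariant, and some nonempty transient set lies in $\{p\ge0\}$.

For $r\in\R\cup\{-\infty\}$, let $R_r$ be the largest transient subset of $\{p\ge r\}$. It exists by Lemma~\ref{trans}(a), and $R_{-\infty}=V$. Put
\[
u(v)=\sup\set{r}{v\in R_r}\in[-\infty,p(v)].
\]
For real $r$, the set $\bigcap_{r'<r}R_{r'}$ is a decreasing limit of transient sets. It is therefore transient and equals $R_r$. Hence $R_r=\{u\ge r\}$. Since $\gamma R_r=R_{\gamma\cdot r}$, the function $u$ is equivariant. It is finite on $R_0\ne\emptyset$, and some element of $\Gamma$ acts as a nontrivial translation. So $u$ is not constant.

Define a new invariant system by
\[
\cO'(v)=\set{O\cap\{u=u(v)\}}{O\in\cO(v),\ O\subset R_{u(v)}}.
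\]
By connectedness, some option of some $v$ contains a point where $u\neq u(v)$. So the size has decreased.

The set $V$ is transient for $\cO'$. Indeed, let $K$ be finite and nonempty, let $r$ be a value of $u$ on $K$, and put $K_r=K\cap\{u=r\}$. Since $R_r$ is transient, some $v\in K_r$ has an option $O\subset R_r\setminus K_r$. Then $O\cap\{u=r\}$ belongs to $\cO'(v)$ and is disjoint from $K$.

By induction, $\cO'$ has an equivariant acyclic strategy $\sigma'$. For $v\in D$, choose an option $\sigma(v)\subset R_{u(v)}$ from which $\sigma'(v)$ was obtained, and extend $\sigma$ equivariantly. The function $u$ does not decrease along the arcs of $\sigma$. A circuit of $\sigma$ would thus lie in a level set of $u$, and would be a circuit of $\sigma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Proposition~\ref{agk}(a) gives (iv)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) holds by definition.

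(iii)$\Rightarrow$(iv). Let $F$ be optimal and isolated. Linear programming duality for the matrix~\eqref{quot} gives a dual pair with $\sum_{x\in D}(f_x+g_x)=W(F)$. So $F$ is tight, and it is exposed by Lemma~\ref{sat}.

(ii)$\Rightarrow$(iii). Let $f$ be the unique solution. Put $f^*_y=\sup_\gamma f_{\gamma y}$ and $g^*=Bf^*$. This is a dual pair, and every row contains a tight pair. Let $\Delta$ and $\varepsilon$ be as in~\eqref{gap}. For each tight pair $(x,y)$, give $y$ the option
\[
\set{z\ne y}{(x,z)\text{ is tight}}.
\]
This defines an invariant option system on $X$.

We claim that $X$ is transient. Let $K$ be finite and nonempty. Replacing $f$ by a translate, we may assume that the nonnegative function $\phi=f^*-f$ is less than $\varepsilon$ somewhere on $K$. Let $y$ minimise $\phi$ on $K$. By Proposition~\ref{agk}(b), there is $x$ such that $y$ is the only maximiser of
\[
z\mapsto b_{xz}-f_z=g^*_x+\phi_z-\Delta_{xz}.
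\]
If $z\ne y$ and $(x,z)$ is tight, then
\[
0\le\phi_z<\phi_y-\Delta_{xy}.
\]
This forces $z\notin K$. It also forces $\Delta_{xy}<\varepsilon$, so that $(x,y)$ is tight. If there is no such $z$, then $(x,y)$ is again tight, because the row $x$ contains a tight pair. In both cases $y$ has an option disjoint from $K$, which proves the claim.

Theorem~\ref{strategy} gives an equivariant acyclic strategy. For each $y$ choose, equivariantly, a row $\rho(y)$ that defines the selected option. If $\rho(y)=\rho(y')$ with $y\ne y'$, then $y\to y'\to y$ is a circuit. So $\rho$ is injective. It maps orbits onto orbits, and there are finitely many orbits, so it is bijective.

The bijection $F=\rho^{-1}$ is equivariant and tight, and its saturation graph is the graph of the strategy. It is isolated by Lemma~\ref{sat}. It is optimal because every equivariant bijection $G$ satisfies $W(G)\le\sum_{x\in D}(f^*_x+g^*_x)=W(F)$.
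\end{proof}

\section{Oscillating signs: proof of Theorem~\ref{th2}}\label{signs}

Given $a,t\in\Gamma$ with $a$ of infinite order, and an integer $k\ge1$, put
\[
T=\{t,t^{-k}\},\qquad S=aTa\cup a^{-1}Ta^{-1}.
\]
Equip $X=\Gamma\times\{0,1,2\}$ with the sum of a left-invariant word metric and the usual metric on $\{0,1,2\}$. We define a $\Gamma$-kernel $b=b(a,t,k)$ whose entries are $-\infty$, except for the following, which are $0$:
\begin{itemize}
\item in the row $(x,0)$, the columns $(xa^2,0)$, $(xa^{-2},0)$, $(x,1)$ and $(x,2)$;
\item in the row $(x,i)$ for $i=1,2$, the columns $(x,i)$ and $(xs,0)$, $s\in S$.
\end{itemize}

A \emph{sign function} is a map $e:\Gamma\to\{\pm1\}$ with $e(ya^4)=e(y)$ for all $y$. It defines a bijection $F_e$, which fixes the points $(x,1)$ and $(x,2)$ and sends $(ya^{2e(y)},0)$ to $(y,0)$. It also defines a graph $\cG_e$ on $\Gamma$ with two kinds of arcs:
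\begin{align}
y&\to ya^{4e(y)},\label{arc1}\\
y&\to ya^{2e(y)+\delta}\,\tau\,a^\delta\qquad(\delta=\pm1,\ \tau\in T).\label{arc2}
\end{align}

\begin{lemma}\label{gadget}
{\rm(a)} The exposed bijections of $b$ are the $F_e$ for which $\cG_e$ has no circuit.

{\rm(b)} If $e$ is constant on a nonempty set that is stable under the arcs of $\cG_e$, then $\cG_e$ has a circuit. In particular, no exposed bijection is equivariant.
\end{lemma}

\begin{proof}
(a) Let $F$ be exposed. It uses only finite entries, so it is tight for the dual pair $f=g=0$. For $i=1,2$, the column $(x,i)$ can be assigned only to the rows $(x,0)$ and $(x,i)$. If $F(x,0)=(x,1)$, then $F(x,2)=(x,2)$ and $F(x,1)=(xs,0)$ for some $s\in S$. Sending the rows $(x,0),(x,1),(x,2)$ instead to $(x,2),(x,1),(xs,0)$ gives the same weight. This is impossible, since $F$ is isolated. The case $F(x,0)=(x,2)$ is symmetric.

So $F$ fixes $(x,1)$ and $(x,2)$, and $F^{-1}(y,0)=(ya^{2e(y)},0)$ for some signs $e(y)$. The row $(ya^2,0)$ is assigned to exactly one of $(y,0)$ and $(ya^4,0)$, which means that $e(y)=e(ya^4)$. Thus $F=F_e$. For any sign function $e$, the graph $\cG_e$ is obtained from the saturation graph of $F_e$ by bypassing the vertices $(x,1)$ and $(x,2)$. We conclude by Lemma~\ref{sat}.

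(b) On such a set, the choice $\delta=-e$ in~\eqref{arc2} gives the arcs $y\to ya^e\tau a^{-e}$. Taking $\tau=t$ for $k$ steps and then $\tau=t^{-k}$ closes a circuit. If $F_e$ is equivariant, then $e$ is constant on $\Gamma$.
\end{proof}

\begin{proposition}\label{osc}
Let $t,A,\ell,\lambda$ be as in Definition~\ref{eig}, with $\lambda\notin(0,\infty)$, and let $a\in A$ satisfy $\ell(a)\ne0$. Then $b(a,t,k)$ is strongly regular for some $k\ge1$.
\end{proposition}

\begin{proof}
The element $a$ has infinite order, and we rescale $\ell$ so that $\ell(a)=1$. Since $\lambda$ is neither zero nor positive, there is $k\ge1$ such that
\begin{equation}\label{conv}
0\text{ lies in the convex hull of }1,\lambda,\dots,\lambda^k.
\end{equation}
If $\lambda$ is a root of unity, we take $k+1$ to be its order. The arcs of $\cG_e$ stay within the left cosets of $H=\langle a,t\rangle$. By Lemma~\ref{gadget}(a) and Proposition~\ref{agk}(a), it suffices to find a sign function on $H$ with no circuit, and to copy it to the other cosets.

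Write $y\in H$ as $y=mt^n$ with $m\in A$, and put $z(y)=\ell(m)$ and $\omega(y)=\lambda^n$. These are well defined. Indeed, if $t^n\in A$, then $\ell(t^n)=\lambda\ell(t^n)$ gives $\ell(t^n)=0$, and $\ell(t^nat^{-n})=\ell(a)$ gives $\lambda^n=1$. We have
\[
z(ya)=z(y)+\omega(y),\quad \omega(ya)=\omega(y),\quad z(yt)=z(y),\quad \omega(yt)=\lambda\omega(y).
\]
Choose $\xi\in\C$ with $\operatorname{Re}(\xi\lambda^n)\ne0$ for all $n\in\Z$, and put
\[
w(y)=\operatorname{Re}(\xi\omega(y)),\qquad e(y)=\operatorname{sign}w(y),\qquad u(y)=\operatorname{Re}(\xi z(y))+|w(y)|.
\]
Then $e$ is a sign function. Along an arc~\eqref{arc1}, $u$ increases by $4|w(y)|>0$. Along an arc $y\to y'$ of kind~\eqref{arc2},
\[
u(y')-u(y)=\bigl(|w(y)|+\delta w(y)\bigr)+\bigl(|w(y')|+\delta w(y')\bigr)\ge0,
\]
with equality only if $e(y)=e(y')$.

A circuit would therefore use only arcs~\eqref{arc2}, and $w$ would have constant sign on it. Each of its arcs multiplies $\omega$ by $\lambda$ or by $\lambda^{-k}$. If $\lambda$ is a root of unity, these factors are equal, so $\omega$ runs through all powers of $\lambda$. Otherwise the exponent of $\omega$ makes a closed walk in $\Z$ with steps $1$ and $-k$, and such a walk visits $k+1$ consecutive integers. In both cases $\operatorname{Re}(\xi\lambda^n)$ has the same strict sign for $k+1$ consecutive values of $n$. This contradicts~\eqref{conv}.
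\end{proof}

\begin{proposition}\label{aper}
In the setting of Proposition~\ref{osc}, assume also that $A$ is nilpotent, that $\lambda$ has no positive power, and that every eigenvalue of $t$ with a positive power is itself positive. Then no exposed bijection of $b(a,t,k)$ is periodic.
\end{proposition}

\begin{proof}
Let $M\le A$ be generated by the elements $a_n=t^nat^{-n}$, $n\in\Z$. It is nilpotent, and it is finitely generated because $\Gamma$ is virtually polycyclic. Since $\lambda$ is not a root of unity, the formula $\omega(y)=\lambda^{n(y)}$ defines a homomorphism $n:H\to\Z$, and its kernel is $M$.

Suppose that $F_e$ is exposed and periodic. Then $\cG_e$ has no circuit, and $e$ is invariant under left multiplication by a normal subgroup $\Lambda$ of $H$ of finite index $q$. We restrict $\cG_e$ to $H$. Choose $y_0\in H$ whose image in the finite graph $\Lambda\backslash\cG_e$ lies in a strongly connected component that no arc leaves. Let $R$ be the set of vertices reachable from $y_0$, including $y_0$, and let
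\[
P=\set{\gamma\in\Lambda}{\text{a path of positive length leads from $y_0$ to $\gamma y_0$}}.
\]
Then $P$ is a semigroup, $1\notin P$, and $PR\subset R$. By the choice of $y_0$, each $y\in R$ has a path to $\gamma_yy_0$ for some $\gamma_y\in P$. Concatenating translated paths gives, for $y\in R$ and $\gamma\in\Lambda$,
\begin{equation}\label{pump}
\text{a path leads from $y$ to $\gamma y$}\quad\Longrightarrow\quad\gamma^j\gamma_y\in P\ \text{ for all }j\ge1.
\end{equation}

Follow arcs~\eqref{arc2} with $\tau=t$ from $y_0$ until a coset of $\Lambda$ repeats. By~\eqref{pump}, $n(P)$ contains a positive integer. Using $\tau=t^{-k}$, it also contains a negative one. So the semigroup $n(P)$ is a group $h\Z$ with $h\ge1$. By prolonging paths, we may then take every $\gamma_y$ in $P\cap M$. Also $n(R)=\Z$, since $n(R)$ contains all large integers and is stable under adding $h\Z$.

By Corollary~\ref{nil}, some nonzero $\theta\in\Hom(M,\R)$ is nonnegative on $P\cap M$. For $y\in R$, following $q$ arcs~\eqref{arc1} leads from $y$ to $\gamma y$, where $\gamma=ya^{4qe(y)}y^{-1}\in\Lambda\cap M$. Letting $j\to\infty$ in~\eqref{pump} gives $\theta(\gamma)\ge0$, that is,
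\begin{equation}\label{cone}
e(y)\,\theta(a_{n(y)})\ge0\qquad\text{for all }y\in R.
\end{equation}

Let $C$ be the set of all $\theta\in\Hom(M,\R)$ satisfying~\eqref{cone}. It is a nonzero closed convex cone. It contains no line, since $n(R)=\Z$ and the $a_n$ generate $M$. Let $L$ be the invertible operator $\theta\mapsto\theta(t\,\cdot\,t^{-1})$. Since $PR\subset R$, $h\in n(P)$ and $e$ is $\Lambda$-invariant, we have $L^hC\subset C$. Brouwer's theorem, applied to a compact base of $C$, gives a nonzero $\theta\in C$ with $L^h\theta=\nu^h\theta$ for some $\nu>0$.

On the complexified kernel of $L^h-\nu^h$, the operator $L$ is diagonalisable. Its eigenvalues there are eigenvalues of $t$ whose $h$-th power is $\nu^h$. By hypothesis they all equal $\nu$. Hence $\theta(a_n)=\nu^n\theta(a)$ for all $n$, and $\theta(a)\ne0$. Now~\eqref{cone} shows that $e$ is constant on $R$, which contradicts Lemma~\ref{gadget}(b).
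\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
(a) Sufficiency is contained in Theorem~\ref{th1}. Necessity follows from Proposition~\ref{osc} and Lemma~\ref{gadget}(b).

(b) Suppose that each eigenvalue has a positive power. The representation of $\Gamma$ on the sum of the complexified free abelian factors of~\eqref{series} is triangularisable on a subgroup of finite index. Dividing each diagonal entry by its modulus gives homomorphisms from this finitely generated subgroup to the roots of unity. Their images are finite, so their common kernel is a positive subgroup of finite index. Theorem~\ref{th1} applies to it.

Conversely, let $t,A,\ell,\lambda$ be as in Definition~\ref{eig}, where $\lambda$ has no positive power. Let $\Gamma'$ be a subgroup of finite index with $[\Gamma',\Gamma']$ nilpotent. Replacing $t$ and $\lambda$ by a suitable common power, we may assume that $t\in\Gamma'$ and that every eigenvalue of $t$ with a positive power is positive. Choose $a'\in A\cap\Gamma'$ with $\ell(a')\ne0$, and put $a=ta't^{-1}a'^{-1}$. Then
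\[
\ell(a)=(\lambda-1)\ell(a')\ne0.
\]
The group $A\cap[\Gamma',\Gamma']$ is nilpotent, contains $a$, and is normalised by $t$. Propositions~\ref{osc} and~\ref{aper}, with this group in place of $A$, give the required kernel.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\Gamma$ is virtually polycyclic, apply Theorem~\ref{th2}. Its proof shows that the condition in (b) yields a positive subgroup of finite index, and such a subgroup yields periodic exposed bijections by Theorem~\ref{th1}.

Otherwise $\Gamma$ contains a free group on two generators $t_1,t_2$. This follows from the Tits alternative~\cite{Tits} and from Mal'cev's theorem that soluble subgroups of $\mathrm{GL}_n(\Z)$ are polycyclic~\cite{Seg}. On $\Gamma\times\{0,1,2\}$, join $(x,i)$ to $(x,0)$ and to $(xt_i,0)$ for $i=1,2$. This gives a forest in which all degrees are at least $2$. Let $b$ be $0$ on adjacent pairs and $-\infty$ elsewhere.

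The bipartite graph of the finite entries of $b$ consists of two copies of this forest. It has a perfect matching: root each tree and, moving outwards, match each unmatched vertex to one of its children. A circuit in the saturation graph would give a cycle in the forest. So $b$ is strongly regular, by Lemma~\ref{sat} and Proposition~\ref{agk}(a).

Every exposed bijection maps $\Gamma\times\{0\}$ onto $\Gamma\times\{1,2\}$. A subgroup of finite index has twice as many orbits on the second set as on the first, so no such bijection is periodic.
\end{proof}

\end{document}
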